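# Center-outward ranks and signs from two grids: two distribution-free statistics that reveal the sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the ranks of a sample do not depend on the grid to which it is matched. In dimension $d\ge2$, every grid yields a distribution-free vector of center-outward ranks and signs, and we ask what two such vectors disclose together. Asymptotically, they disclose everything except location and scale. Rank a sample against a regular or random grid, and again against an independent random grid. Although each rank vector is independent of the order statistic, the pair allows the underlying distribution, and all but a vanishing fraction of the observations, to be recovered consistently up to one translation and one dilation. This holds for locally Hölder densities that are locally bounded away from zero and infinity on a convex support, without moment assumptions. It also holds for a second grid obtained from the first by moving a number of points that tends to infinity arbitrarily slowly.

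*Keywords:* multivariate ranks, ancillarity, random grids, cyclical monotonicity, Monge–Ampère equation.

## 1. Introduction

A monotone matching of real observations to a grid produces the same ranks whatever the grid. In $\mathbb R^d$ with $d\ge2$, the measure transportation ranks of Chernozhukov et al. (2017) and Hallin, del Barrio, Cuesta-Albertos and Matrán (2021) require a choice. We refer to the latter paper as HBCM and follow the numbering of its arXiv version. HBCM use grids made of spheres and rays, Deb and Sen (2023) use low-discrepancy sequences, and Boeckel et al. (2018) draw the grid at random. This paper is about what happens when a sample is ranked twice.

### 1.1. Ranks, grids, and ancillarity

For any grid, the vector of center-outward ranks and signs is distribution-free, independent of the order statistic, and essentially maximal ancillary (HBCM, Proposition 2.5). Corollary 2.2 of HBCM further asserts that all grids generate essentially the same $\sigma$-field.

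That assertion fails for $d\ge2$. With $n=2$ in the plane, a horizontal grid records the sign of the first coordinate of $Z_1-Z_2$, and a vertical grid records the sign of the second. The proof in HBCM does give a bijection between the two rank vectors, but the bijection depends on the order statistic. This suggests a question.

**(Q)** *How much of a sample can be learned from its ranks and signs on two grids?*

One might expect very little when both grids discretize the same reference distribution. By the Glivenko–Cantelli property, the two ranks of each observation then merge, and their joint empirical distribution has a limit that does not depend on the law of the data. We show that the vanishing differences between the two ranks determine the sample up to location and scale. No more is possible, since all center-outward ranks are invariant under those transformations.

### 1.2. Related work

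(a) *Several ancillaries.* Ancillary statistics need not be jointly ancillary (Basu 1959, 1964). Componentwise ranks are a familiar example: together they estimate the copula, although they say nothing about the marginals. Hallin, Werker and Zhou (2026) study the non-uniqueness of maximal ancillary $\sigma$-fields and the place of center-outward ranks among them. We know of no earlier result on the joint information in two center-outward rankings.

(b) *Recovery from ordinal data.* A point cloud can be recovered up to a similarity from comparisons of its interpoint distances (Kleindessner and von Luxburg 2014; Arias-Castro 2017). Here the data amount to one bijection between two known grids.

(c) *Inverse optimal transport.* Dupuy and Galichon (2014) and Peyré, Poon and Tron (2026) infer a cost from an observed transport. We too identify a bilinear cost, locally, but neither of our two transports is observed.

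(d) *Regularity.* Our main analytic tool, Proposition 3.1, is a large-scale regularity statement of the kind developed for matchings by Goldman, Huesmann and Otto (2021). We prove the version we need by the perturbation method of Caffarelli (1990).

### 1.3. Outline of the paper

Section 2 states the results. Section 3 constructs the estimator and states the three deterministic propositions on which it rests. Section 4 concludes. Proofs are in Appendices A and B.

### 1.4. Notation

Throughout, $d\ge2$ and $h:=n^{-1/d}$. Write $\mathbb B(x,r)$ for an open ball, $\mathbb S_d^\circ$ for the open unit ball without its center, and
$$\mathbb A_k:=\{y:1/k<|y|<1-1/k\},\qquad k\ge3.$$
A set $E$ has Lebesgue measure $|E|$ and open $\delta$-neighborhood $E^\delta$. The spherical uniform distribution $\mathrm U_d$ has density $g(y)\propto|y|^{1-d}$ on $\mathbb S_d^\circ$. The observations $Z_1,\dots,Z_n$ are i.i.d. with distribution $\mathrm P$ and density $f$. The center-outward quantile function $Q=\nabla\psi$ is the gradient of a convex function that pushes $\mathrm U_d$ forward to $\mathrm P$. Positive constants $c,C$ do not depend on $n$.

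## 2. Ranks and signs from two grids

A *grid* $\mathfrak G$ is a set of $n$ distinct points; ties at the origin are broken as in HBCM. The *rank vector* $\mathbf Y=(Y_1,\dots,Y_n)$ is the enumeration of $\mathfrak G$ that minimizes $\sum_i|Z_i-Y_i|^2$. It is almost surely unique. The modulus and direction of $Y_i$ give the rank and the sign of $Z_i$.

By cyclical monotonicity, there is a finite convex function $\psi_n$ on $\mathbb R^d$ with $Z_i\in\partial\psi_n(Y_i)$ for all $i$. We call any such function a *potential*. In particular,
$$\langle Y_i-Y_j,Z_i-Z_j\rangle\ge0.\tag{2.1}$$
A second grid $\mathfrak G'$ gives a second rank vector $\mathbf Y'$.

### 2.1. Finite samples

Rank vectors are unchanged when every $Z_i$ is replaced by $\lambda Z_i+b$ with $\lambda>0$. Two grids typically share no information, and all grids together lose only $\lambda$ and $b$.

**Proposition 2.1.** *Let $n\ge2$.*

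*(i) Let $\mathfrak G,\mathfrak G'$ be fixed, with no line through two points of $\mathfrak G$ parallel to a line through two points of $\mathfrak G'$. An event that is determined Lebesgue-a.e. by $\mathbf Y$, and also by $\mathbf Y'$, has probability zero or one.*

*(ii) If two samples in general position have the same rank vector for almost every grid, then one is the image of the other under a map $z\mapsto\lambda z+b$ with $\lambda>0$.*

### 2.2. Assumptions

**Assumption (P).** On $\mathbb S_d^\circ$, the map $Q$ is continuously differentiable and $H:=DQ$ is positive definite. The density $f$ is locally Hölder on $Q(\mathbb S_d^\circ)$.

Then $Q$ is a diffeomorphism onto its image, and $f(Q(y))\det H(y)=g(y)$. Assumption (P) holds whenever $\mathrm P$ has convex support and its density is locally Hölder in the interior and bounded away from zero and infinity on bounded subsets of the support. This is Proposition 2.3 of HBCM, due to Figalli (2018) and del Barrio, González-Sanz and Hallin (2020).

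**Assumption (G).** The grid $\mathfrak G$ is nonrandom or independent of the sample. For every compact $\mathbb K\subset\mathbb S_d^\circ$ there is a $C$ such that every cube $S\subset\mathbb K$ of side $sh$, $s\ge1$, satisfies
$$\Pr\Big(\Big|\frac{\#(\mathfrak G\cap S)}{n\mathrm U_d(S)}-1\Big|>s^{-1/4}\Big)\le Cs^{-4d}.\tag{2.2}$$

An i.i.d. grid drawn from $\mathrm U_d$ satisfies (G) by Bernstein's inequality. So do the following grids of HBCM, with $n_R\asymp n^{1/d}$ spheres.

- *Equally spaced directions in the plane.* The relative error is $O(1/s)$, because the disc splits into polar cells of equal mass and diameter $O(h)$, one for each intersection of a circle and a ray.
- *I.i.d. uniform directions in any dimension.* The count is a sum of independent terms of size $O(s)$, with mean $n\mathrm U_d(S)(1+O(1/s))$. Bernstein's inequality bounds (2.2) by $C\exp(-cs^{d-3/2})$.

To fix location and scale, let $b$ and $\sigma$ be the Lebesgue averages over $\mathbb A_3$ of $Q(y)$ and $\langle Q(y),y\rangle$. Strict monotonicity gives $\sigma>0$. Put
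$$Q^*:=(Q-b)/\sigma,\qquad Z_i^*:=(Z_i-b)/\sigma.$$

### 2.3. Recovery of the sample

**Theorem 2.1.** *Let $\mathfrak G$ satisfy (G). Let $\mathfrak G'$ be an i.i.d. grid drawn from $\mathrm U_d$, independently of the sample and of $\mathfrak G$. There is an estimator $\hat Q$, a function of $(\mathbf Y,\mathbf Y')$ alone, such that for every $\mathrm P$ satisfying (P) and every compact $\mathbb K\subset\mathbb S_d^\circ$,*
$$\sup_{y\in\mathbb K}|\hat Q(y)-Q^*(y)|\to0\quad\text{and}\quad\max_{i:\,Y_i\in\mathbb K}|\hat Q(Y_i)-Z_i^*|\to0\tag{2.3}$$
*in probability.*

Since $\mathrm U_d(\mathbb K)$ can be arbitrarily close to one, all but a vanishing fraction of the standardized observations are recovered. When both grids are i.i.d., each of $\mathbf Y$ and $\mathbf Y'$ is, by itself, just an i.i.d. sample from $\mathrm U_d$.

**Corollary 2.1.** *With these grids, let $\mathrm P_1$ and $\mathrm P_2$ satisfy (P). If they differ by a map $z\mapsto\lambda z+b$ with $\lambda>0$, the two laws of $(\mathbf Y,\mathbf Y')$ coincide for every $n$. Otherwise their total variation distance tends to one.*

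The two grids can even be nearly identical.

**Theorem 2.2.** *Let $\mathfrak G$ satisfy (G), and let $N_n\to\infty$ arbitrarily slowly. There is a randomized rule, independent of the sample and of $\mathrm P$, that produces $\mathfrak G'$ by moving at most $N_n$ points of $\mathfrak G$ and has the following property. An estimator computed from $(\mathbf Y,\mathbf Y')$ and the rule's random choices satisfies (2.3) for every $\mathrm P$ satisfying (P).*

## 3. Construction of the estimator

Suppose $\mathfrak G'$ contains, near $y$, a tight cluster made of two halves displaced in a direction $u$. The observations assigned to the halves are then nearly separated by a hyperplane with normal $u$. Locally, $\mathbf Y$ shows these observations through the linear map $H(y)^{-1}$, so the hyperplane appears with normal $H(y)u$. Using $d+1$ directions gives $H(y)$ up to a scalar. For $d\ge2$, the fact that $H$ is a Jacobian determines how that scalar varies with $y$.

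Fix $k\ge3$ and even integers $m=m_n\to\infty$ with $m\le\log n$ for large $n$. Assume (P). In this section, samples and grids are nonrandom, and $n$ may run along a subsequence. We say that they *converge* if their empirical measures converge weakly to $\mathrm P$ and $\mathrm U_d$, respectively.

### 3.1. Ranks at small scales

For $s$ a power of two, an *$s$-cube* is a cell of the lattice $sh\mathbb Z^d$.

**Definition 3.1.** An $s$-cube $S$ is *bad* for a grid if $S\subset\mathbb A_{k+2}$ and the relative error in (2.2) exceeds $2s^{-1/4}$. A gridpoint is *exceptional* if it lies in $\mathbb A_{k+1}$ and, for some $s\ge m^{1/(2d)}$, is within distance $s^2h$ of a bad $s$-cube. Exceptional observations are defined in the same way, with $\mathrm P$ and $Q(\mathbb A_j)$ in place of $\mathrm U_d$ and $\mathbb A_j$.

Given a matched pair $(y_n,z_n)$ and $r>0$, put
$$\psi_{n,r}(x):=r^{-2}\big[\psi_n(y_n+rx)-\psi_n(y_n)-r\langle z_n,x\rangle\big]\ge0.$$
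Let $\mu_{n,r}$ put mass $(ng(y_n)r^d)^{-1}$ at each $(Y_i-y_n)/r$. Let $\nu_{n,r}$ put mass $(nf(z_n)r^d)^{-1}$ at each $(Z_i-z_n)/r$.

**Proposition 3.1.** *Let the samples and grids converge. Suppose that neither $y_n$ nor $z_n$ is exceptional, that $y_n\to y\in\bar{\mathbb A}_k$, and that $\rho_n\asymp m^{1/d}h$. Then $\mu_{n,\rho_n}$ and $\nu_{n,\rho_n}$ converge vaguely to Lebesgue measure, and*
$$\psi_{n,\rho_n}(x)\to\tfrac12\langle H(y)x,x\rangle\quad\text{locally uniformly.}$$

### 3.2. Probes

For a gridpoint $x$, let $\rho(x)$ be the distance to its $(m+1)$st nearest neighbor.

**Definition 3.2.** Let $u$ be a unit vector. A point $x\in\mathfrak G'$ is a *$u$-probe* if each of the two balls
$$\mathbb B\big(x\pm\rho(x)u/m,\ \rho(x)/m^2\big)$$
contains $m/2$ of its $m$ nearest neighbors. Let $I^\pm$ be the sets of indices $i$ with $Y_i'$ in these two balls. The *reading* of the probe is a unit vector $e$ maximizing the Mann–Whitney count
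$$\#\{(i,j)\in I^+\times I^-:\langle e,Y_i-Y_j\rangle>0\}.$$

Thus the second ranking selects two groups, and the first ranking is used to separate them.

Let $\mathfrak G^0$ be a further grid. Call $x\in\mathfrak G^0$ *clean* if none of the following three points is exceptional: $x$ itself, the observation assigned to $x$, and the point of $\mathfrak G$ assigned to that observation.

**Proposition 3.2.** *Let the samples and the grids $\mathfrak G,\mathfrak G^0$ converge. Let $x_n\in\mathfrak G^0$ be clean, with $x_n\to y\in\bar{\mathbb A}_k$. Obtain $\mathfrak G'$ from $\mathfrak G^0$ by moving the $m$ nearest neighbors of $x_n$ so that $x_n$ becomes a $u$-probe with the same value of $\rho(x_n)$. Then its reading converges to $H(y)u/|H(y)u|$.*

### 3.3. From directions to the quantile function

Let $u_1,\dots,u_d$ be the canonical basis and $u_0:=d^{-1/2}(u_1+\dots+u_d)$. Put $e_a:=Hu_a/|Hu_a|$. Solving $e_0=\sum_{a\ge1}t_ae_a$ gives the matrix
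$$\bar H:=[t_1e_1,\dots,t_de_d]=H/(\sqrt d\,|Hu_0|).$$
Given piecewise constant estimates $\hat e_0,\dots,\hat e_d$, define $\hat H$ by the same formula. Use the identity wherever the result is undefined or singular.

Write $M^\circ$ for the trace-free part of a matrix $M$, and let $p:=2d$. Consider the maps $V\in W^{1,p}(\mathbb A_k;\mathbb R^d)$ for which $V(y)$ and $\langle V(y),y\rangle$ have averages $0$ and $1$ over $\mathbb A_3$. Among them, let $\hat Q_k$ come within $1/n$ of minimizing
$$J(V):=\big\|(DV\,\hat H^{-1})^\circ\big\|_{L^p(\mathbb A_k)}.$$

**Proposition 3.3.** *If $\hat e_a\to e_a$ uniformly on $\mathbb A_k$ for $a=0,\dots,d$, then $\hat Q_k\to Q^*$ uniformly on $\mathbb A_k$.*

### 3.4. The estimator

For Theorem 2.1, take $m:=2\lceil\sqrt{\log n}\rceil$. Partition $\mathbb R^d$ into *boxes* of side $1/L$, where $L:=\lceil\log m\rceil$.

(Step 1) For each $a$, find the $u_a$-probes $x\in\mathfrak G'$ with $\rho(x)\le mh$, and compute their readings.

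(Step 2) On each box, let $\hat e_a$ be the average reading of these probes in the box, or zero if there are none.

(Step 3) Put $\hat Q(y):=\hat Q_k(y)$, where $k\ge3$ is the smallest integer with $y\in\mathbb A_k$.

All choices can be made measurably by searching fixed countable dense sets.

## 4. Conclusions and perspectives

Inference based on one grid, chosen independently of the data, is unaffected by these results. Distribution-freeness cannot be taken for granted when grids are combined or compared, and releasing two rankings of a dataset need not conceal it. Three questions remain.

*(i)* We obtain no rate. Probes are very rare in i.i.d. grids, so Theorem 2.1 is a statement about identifiability and its estimator is not practical. We conjecture that the local scatter matrix of the differences $Y_i-Y_i'$ is asymptotically proportional to $H^{-1}$. This would give an estimator that uses every observation.

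*(ii)* Do two regular grids with different factorizations $n=n_Rn_S+n_0$ suffice?

*(iii)* What can be recovered when the support is disconnected or the density is only measurable?

## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 2.1

(i) As a function of the sample in $\mathbb R^{nd}$, the vector $\mathbf Y$ is locally constant off finitely many hyperplanes. Their normals are differences of two enumerations of $\mathfrak G$. The same holds for $\mathbf Y'$, and by assumption the two families have no hyperplane in common. The indicator of the event is therefore locally a.e. constant off a finite union of subspaces of codimension two. The complement of that union is connected.

(ii) Call the samples $(z_i)$ and $(z_i')$. If $M$ is symmetric positive definite and each $y_i$ is close to $Mz_i$, then $z_i\mapsto y_i$ is the unique optimal assignment. By (2.1) and a passage to the limit,
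$$\langle z_i'-z_j',M(z_i-z_j)\rangle\ge0.$$
As $M$ varies, $Mx$ covers the open half-space $\{\langle\cdot,x\rangle>0\}$. Hence $z_i'-z_j'=\lambda_{ij}(z_i-z_j)$ with $\lambda_{ij}>0$. Summing around nondegenerate triangles shows that all $\lambda_{ij}$ are equal. ∎

### A.2. Two counting lemmas

**Lemma A.1.** *Take the sample, or a grid satisfying (G), and move at most $m^2$ of its points arbitrarily. The resulting sets converge almost surely, and their expected number of exceptional points is $O(n/m)$.*

*Proof.* By Bernstein's inequality, the sample satisfies (2.2) with $\mathrm P$ in place of $\mathrm U_d$, on compact subsets of $Q(\mathbb S_d^\circ)$. The Borel–Cantelli lemma, applied to rational cubes, gives convergence.

Bad $s$-cubes are of two kinds. Those of the first kind had relative error above $s^{-1/4}$ before the move, and their expected number is $O(ns^{-4d})$. Any other bad cube has $s\le Cm^2$ and contains an old or new position of a moved point. So, except with probability $O(1/n)$, no bad cube has $s\ge n^{1/(2d)}$.

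On that event, take an exceptional point and the largest $s$ that makes it exceptional. For large $n$, the $2s$-cube containing it lies in $\mathbb A_{k+2}$ (or in its image under $Q$). That cube is not bad, so it holds $O(s^d)$ points. Only $O(s^d)$ such cubes lie within distance $s^2h$ of a given $s$-cube. Each bad $s$-cube thus accounts for $O(s^{2d})$ exceptional points.

Summing over powers of two $s\ge m^{1/(2d)}$ gives $O(n/m)$ in expectation for the first kind. The second kind contributes at most a power of $m\le\log n$. ∎

**Lemma A.2** (after Stone 1977). *For any grid, each $z\in\mathbb R^d$ lies in $O(m)$ of the closed balls $\bar{\mathbb B}(x,\rho(x))$.*

*Proof.* Cover $\mathbb R^d$ by finitely many cones with apex $z$ and angular diameter less than $\pi/3$. If $x,x'$ lie in the same cone and $0<|x'-z|\le|x-z|$, then $|x-x'|<|x-z|$. So in each cone at most $m+1$ gridpoints other than $z$ satisfy $\rho(x)\ge|x-z|$. ∎

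### A.3. Proof of Theorem 2.1 and Corollary 2.1

Fix $k$ and $u=u_a$. Let $x_1,\dots,x_n$ be the i.i.d. points of $\mathfrak G'$. Here "probe" means a $u$-probe with $\rho\le mh$. We consider only the $O(L^d)$ boxes meeting $\bar{\mathbb A}_k$, which lie in $\mathbb A_{k+1}$ for large $n$.

*Every box contains many probes.* Let $\mathcal F_j$ be generated by the sample, the grid $\mathfrak G$, the labels of the $m$ nearest neighbors of $x_j$, and the positions of all points of $\mathfrak G'$ except those neighbors. Given $\mathcal F_j$, the neighbors are i.i.d. with density proportional to $g$ on $\mathbb B(x_j,\rho(x_j))$.

On the $\mathcal F_j$-measurable event $\{x_j\in\mathbb A_{k+1},\ \rho(x_j)\le mh\}$, that density is uniform up to a factor $1+O(mh)$. Hence, on this event,
$$\Pr(x_j\text{ is a probe}\mid\mathcal F_j)=(1+o(1))\,\pi_n,\qquad\pi_n:=\binom m{m/2}m^{-2dm}=n^{-o(1)}.\tag{A.1}$$
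A ball of radius $mh$ centered in $\mathbb A_{k+1}$ has expected count of order $m^d\gg m$, so $\rho(x_j)\le mh$ with probability tending to one. The number $N$ of probes in a box therefore satisfies $\mathrm EN\ge c\,n\pi_nL^{-d}$.

By Lemma A.2, resampling one gridpoint changes $N$ by $O(m)$. The Efron–Stein inequality gives $\operatorname{Var}N=O(nm^2)$. By Chebyshev's inequality and a union bound, with probability tending to one every box contains at least $c\,n\pi_nL^{-d}$ probes.

*Almost all probes come from clean points.* Let $\mathcal E_j$ be the event that $x_j$ is clean, with $\mathfrak G'$ in the role of $\mathfrak G^0$. Both assignments are bijections, so Lemma A.1 gives $\sum_j\Pr(\mathcal E_j^c)=O(n/m)$.

Call $j$ *sound* if $\Pr(\mathcal E_j\mid\mathcal F_j)>0$, for the conditional law described above. Soundness is $\mathcal F_j$-measurable, and $\Pr(j\text{ is unsound})\le\Pr(\mathcal E_j^c)$. By (A.1), the expected number of unsound probes in $\mathbb A_{k+1}$ is $O(n\pi_n/m)$. With probability tending to one, there are at most $n\pi_n/\sqrt m$ of them. They then form a fraction $O(L^d/\sqrt m)=o(1)$ of the probes in every box.

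*Sound probes give correct readings.* If $j$ is sound, its $m$ neighbors can be repositioned within $\mathbb B(x_j,\rho(x_j))$ to give a grid $\mathfrak G^0$ in which $x_j$ is clean. Work on the almost sure event where the sample, $\mathfrak G$ and $\mathfrak G'$ converge. Every sequence of such grids $\mathfrak G^0$ then converges too.

On this event, the largest distance between the reading of a sound probe $x_j$ in our boxes and $e_a(x_j)$ tends to zero. Otherwise we could select offending probes along a subsequence, with $x_j\to y\in\bar{\mathbb A}_k$, and contradict Proposition 3.2.

Readings are bounded and $e_a$ is continuous. It follows that $\hat e_a\to e_a$ uniformly on $\mathbb A_k$, in probability. Proposition 3.3 gives $\hat Q_k\to Q^*$ uniformly, in probability. On a given compact set, Step 3 involves finitely many values of $k$, which proves the first part of (2.3). The second part follows from Lemma B.1 below.

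Corollary 2.1 follows from invariance and from the fact that $Q^*$ determines $\mathrm P$ up to location and scale. ∎

### A.4. Proof of Theorem 2.2

Choose even $m\to\infty$ with $m\le\log n$ and $m^2\le N_n$ for large $n$. For the remaining $n$, move nothing.

Draw $\lfloor\sqrt m\rfloor$ *sites* independently and uniformly from $\mathfrak G$. Give each site an independent direction, uniform on $\{u_0,\dots,u_d\}$. For each site, move its $m$ nearest neighbors in $\mathfrak G$ to uniformly random positions in the two balls of Definition 3.2, half to each. Radii are computed in $\mathfrak G$, distance ties are broken by a fixed rule, and a point claimed by several sites follows the first. At most $m^{3/2}$ points move.

Fix one site $x$, and let $\mathfrak G^0$ be the grid produced by the other sites alone. Given the sample, $\mathfrak G$ and $\mathfrak G^0$, the site $x$ is uniform on $\mathfrak G$.

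By Lemma A.2, except with probability $O(m^3/n)$, the ball $\bar{\mathbb B}(x,\rho(x))$ contains no old or new position of a point moved by the other sites. In that case $\mathfrak G'$ is obtained from $\mathfrak G^0$ as in Proposition 3.2. By Lemma A.1, $x$ is clean in $\mathfrak G^0$ except with probability $O(1/m)$. So both properties hold for all sites with probability $1-O(m^{-1/2})$.

By (G), and since $\sqrt m\gg L^d\log L$, with probability tending to one every box meeting $\bar{\mathbb A}_k$ contains a site of each direction. Use the sites in Step 1 and conclude as in Section A.3. ∎

## Appendix B. Proofs for Section 3

### B.1. Two preliminary lemmas

**Lemma B.1.** *If the samples and grids converge, then $\sup\{|z-Q(y)|:y\in\mathbb K,\ z\in\partial\psi_n(y)\}\to0$ for every compact $\mathbb K\subset\mathbb S_d^\circ$.*

*Proof.* Cyclically monotone support is preserved under weak limits, and there is only one coupling of $\mathrm U_d$ and $\mathrm P$ with such support (McCann 1995, Lemma 9 and Corollary 14). So the empirical measure of the pairs $(Y_i,Z_i)$ converges to the law of $(U,Q(U))$, where $U\sim\mathrm U_d$. Every point of the graph of $Q$ over $\mathbb S_d^\circ$ is therefore a limit of matched pairs.

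Suppose that $y_n\to y\in\mathbb K$, $z_n\in\partial\psi_n(y_n)$ and $|z_n-Q(y)|\ge\eta>0$. We may assume that the direction of $z_n-Q(y)$ converges to some $e$. Monotonicity against pairs tending to $(y+te,Q(y+te))$ gives $\langle Q(y+te)-Q(y),e\rangle\ge\eta$ for all small $t>0$. This contradicts continuity. ∎

Call a measure $\mu$ *$\delta$-uniform* if every Borel set $E\subset\mathbb B(0,1/\delta)$ satisfies
$$\mu(E)\le(1+\delta)|E^\delta|\quad\text{and}\quad|E|\le(1+\delta)\mu(E^\delta).\tag{B.1}$$

We use the following classical facts, due to Alexandrov, Pogorelov and Cheng–Yau; see Figalli (2017, Chapters 2 and 3). Let $S$ be open and convex, with $\mathbb B(0,r)\subset S\subset\mathbb B(0,1)$, and let $\kappa\in[1/K,K]$. There is a convex $w\in C(\bar S)$ that vanishes on $\partial S$ and satisfies $|\partial w(E)|=\kappa|E|$ for Borel $E\subset S$. It is Hölder of order $1/d$ on $\bar S$ and smooth in $S$. Its Hölder norm, and its derivatives of each order on $\mathbb B(0,r/2)$, are bounded in terms of $d$, $r$ and $K$.

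**Lemma B.2.** *Let $\Lambda\ge1$ and $\beta:=1/(3d)$. There are $\theta,\varepsilon_*\in(0,1)$ and $C$, depending only on $d$ and $\Lambda$, with the following property. Suppose that $\varepsilon,\delta\le\varepsilon_*$ and that:*

- *$\varphi$ is finite and convex on $\mathbb R^d$, is minimal at $0$, and satisfies $z_i\in\partial\varphi(y_i)$ for finitely many pairs $(y_i,z_i)$;*
- *the measures $\mu$, with mass $c_0$ at each $y_i$, and $\nu$, with mass $\kappa c_0$ at each $z_i$, are $\delta$-uniform;*
- *$|\varphi-q|\le\varepsilon$ on $\mathbb B(0,1)$, where $q$ is a quadratic polynomial whose Hessian has determinant $\kappa$ and eigenvalues in $[1/\Lambda,\Lambda]$.*

*Then there is a quadratic polynomial $q'$ with $\det D^2q'=\kappa$ and*
$$|D^2q'-D^2q|\le C(\varepsilon+\delta^\beta),\qquad|\varphi-q'|\le\theta^2(\varepsilon/2+C\delta^\beta)\ \text{ on }\mathbb B(0,\theta).$$

*Proof.* Let $\ell(x):=q(0)+\langle\nabla q(0),x\rangle+1/(4\Lambda)$. Put $v:=\varphi-\ell$ and $S:=\{v<0\}$. For $\varepsilon\le1/(8\Lambda)$,
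$$\mathbb B(0,1/(2\Lambda))\subset S\subset\mathbb B(0,0.9).$$
The function $v$ is bounded on the unit ball, hence $C$-Lipschitz on $S$. Since $\varphi$ is minimal at $0$, we have $|\nabla\ell|\le C$. Translate the $z_i$ by $-\nabla\ell$, so that $z_i\in\partial v(y_i)$. The translated $\nu$ satisfies (B.1) for $E\subset\mathbb B(0,1/(2\delta))$.

Let $w$ be the solution in $S$ described above. We claim that
$$|v-w|\le C\delta^\beta\quad\text{on }S.\tag{B.2}$$
Put $\tau:=\delta^{1/(2d)}$. Let $(\varphi_1,\varphi_2)$ be either $((1+\tau)w,\,v)$ or $(v,\,(1-\tau)w)$, and set
$$E_t:=\{y\in S:\varphi_1(y)-\varphi_2(y)>t\},\qquad t\ge0.$$
Both functions are Hölder and vanish on $\partial S$. So there is $\omega=C\delta^{1/d}\ge2\delta$ such that $(E_{t+\omega})^\delta\subset E_t$.

Suppose $y\in E_{t+\omega}$, $z\in\partial\varphi_1(y)$ and $|z'-z|<\delta$. Any minimizer $y'$ of $\varphi_2-\langle z',\cdot\rangle$ over $\bar S$ satisfies
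$$(\varphi_1-\varphi_2)(y')\ge(\varphi_1-\varphi_2)(y)+\langle z-z',y'-y\rangle>t.\tag{B.3}$$
Thus $y'\in E_t$ and $z'\in\partial\varphi_2(y')$. When $\varphi_2=v$, these $y'$ are all the minimizers over $\mathbb R^d$, because the set of global minimizers is convex, meets $S$, and avoids $\partial S$.

In the first case, let $A:=\partial\varphi_1(E_{t+2\omega})$. By (B.3), $A$ lies in the bounded set $\partial v(S)$, and $z_i\in A^\delta$ implies $y_i\in E_{t+\omega}$. Hence
$$\kappa(1+\tau)^d|E_{t+2\omega}|=|A|\le(1+\delta)\nu(A^\delta)\le(1+\delta)\kappa\mu(E_{t+\omega})\le(1+\delta)^2\kappa|E_t|.$$
In the second case, let $A:=\{z_i:y_i\in E_{t+\omega}\}\subset\partial v(S)$. By (B.3), $A^\delta\subset\partial\varphi_2(E_t)$. Hence
$$\kappa|E_{t+2\omega}|\le(1+\delta)\kappa\mu(E_{t+\omega})\le(1+\delta)\nu(A)\le(1+\delta)^2\kappa(1-\tau)^d|E_t|.$$

In both cases $|E_{t+2\omega}|\le e^{-\tau/2}|E_t|$ for small $\delta$. On the other hand, $E_t$ contains a ball of radius $\delta$ whenever $E_{t+\omega}$ is nonempty. Therefore
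$$\sup_S(\varphi_1-\varphi_2)\le C\omega\tau^{-1}\log(1/\delta)\le C\delta^\beta.$$
Since $\tau|w|\le C\delta^\beta$, this proves (B.2).

Now $w$ and $q-\ell$ both have Hessian determinant $\kappa$. Their difference solves the linear equation with coefficient matrix $\int_0^1\operatorname{cof}(tD^2w+(1-t)D^2q)\,dt$. On $\mathbb B(0,1/(4\Lambda))$, this matrix is uniformly elliptic and has bounded derivatives. By (B.2) and the interior Schauder estimates, the difference has $C^3$ norm at most $C(\varepsilon+\delta^\beta)$ on $\mathbb B(0,1/(8\Lambda))$.

Let $q'$ be $\ell$ plus the second-order Taylor polynomial of $w$ at $0$. For $\theta\le1/(8\Lambda)$,
$$|\varphi-q'|\le C\delta^\beta+C\theta^3(\varepsilon+\delta^\beta)\quad\text{on }\mathbb B(0,\theta).$$
Choose $\theta$ with $C\theta\le1/2$, and enlarge $C$. ∎

### B.2. Proof of Proposition 3.1

Write $H=H(y)$. By Lemma B.1, $z_n\to Q(y)$, so $\kappa_n:=g(y_n)/f(z_n)\to\det H$. Let $\alpha\le1$ be a Hölder exponent of $f$ near $Q(y)$. For small $r_0$ and large $n$, we claim that $\mu_{n,r}$ and $\nu_{n,r}$ are $\delta(r)$-uniform for all $\rho_n\le r\le r_0$, where
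$$\delta(r):=C(h/r)^{1/6}+Cr^{\alpha/2}.$$

Take the power of two $s\in[(r/h)^{2/3},2(r/h)^{2/3})$, which exceeds $m^{1/(2d)}$. Consider the $s$-cubes meeting the ball of radius $r/\delta(r)$ around $y_n$, or around $z_n$. They have diameter less than $r\delta(r)$ and lie within distance $s^2h$ of the center. The center is not exceptional, so their counts have relative error at most $2(h/r)^{1/6}$. The density varies over them by $O(r^{\alpha/2})$. After rescaling, each cube thus has mass within a factor $1+\delta(r)$ of its volume. Covering $E$ by the cubes that meet it gives (B.1). Since $\delta(\rho_n)\to0$, vague convergence follows.

Fix $R\ge1$ and a small $\eta>0$. Choose $\Lambda$ so that the eigenvalues of $H$ lie in $[2/\Lambda,\Lambda/2]$. Let $J_n$ be an integer with $r_n:=\theta^{-J_n}R\rho_n\in[\theta r_0,r_0]$. Let $H_n$ be the positive multiple of $H$ with determinant $\kappa_n$.

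If $r_0$ is small and then $n$ is large, Lemma B.1 and the continuity of $H(\cdot)$ give
$$|\psi_{n,r_n}(x)-\tfrac12\langle H_nx,x\rangle|\le\eta\quad\text{for }|x|\le1.$$
For the same choices, summing two geometric series gives
$$\sum_{j\le J_n}\delta(\theta^jr_n)^\beta\le C(h/\rho_n)^{\beta/6}+Cr_0^{\alpha\beta/2}\le\eta.$$

Apply Lemma B.2 successively at the scales $\theta^jr_n$. The errors satisfy $\varepsilon_0=\eta$ and $\varepsilon_{j+1}=\varepsilon_j/2+C\delta(\theta^jr_n)^\beta$, so $\sum_j\varepsilon_j\le C\eta$. The Hessians therefore stay within $C\eta$ of $H$. For small $\eta$, the hypotheses of the lemma persist at every step.

At the last step, $\psi_{n,R\rho_n}$ is within $C\eta$ of $\ell(x)+\frac12\langle Hx,x\rangle$ on the unit ball, for some affine $\ell$. It is nonnegative and vanishes at $0$. Evaluating at $0$ and on $|x|=\sqrt\eta$ gives $|\ell(0)|+|\nabla\ell|\le C\sqrt\eta$. Since $\eta$ and $R$ are arbitrary, the proposition follows. ∎

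### B.3. Proof of Proposition 3.2

Write $H=H(y)$ and $\rho=\rho(x_n)$. Let $z_n$ be the observation assigned to $x_n$ under $\mathfrak G^0$, and let $y_n\in\mathfrak G$ be the point assigned to $z_n$.

By Lemma B.1, $z_n\to Q(y)$. The point $y_n$ minimizes the convex function $\psi_n-\langle z_n,\cdot\rangle$. Up to constants, this function converges uniformly near $y$ to one with a strict minimum at $y$. Hence $y_n\to y$.

The vague convergence in Proposition 3.1, applied to $\mathfrak G^0$ at scale $m^{1/d}h$, shows that $\rho\asymp m^{1/d}h$. The proposition thus applies at scale $\rho$ to both $\mathfrak G^0$ and $\mathfrak G$. Center the sample at $z_n$, the grid $\mathfrak G$ at $y_n$, and the grids $\mathfrak G^0,\mathfrak G'$ at $x_n$. Divide all of them by $\rho$ and keep the same notation. Optimal assignments are unchanged.

*The observations assigned to the probe are tight.* Let $\varphi_n\ge0$ be the rescaled potential for $\mathfrak G^0$. These functions are locally bounded, uniformly in $n$, so their conjugates satisfy $\varphi_n^*(z)\ge|z|-C$. Put
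$$\Delta(x,z):=\varphi_n(x)+\varphi_n^*(z)-\langle x,z\rangle\ge0.$$
This function vanishes on the matched pairs of $\mathfrak G^0$. The optimal assignment to $\mathfrak G'$ minimizes the total of $\Delta$, because the first two terms have the same total under every assignment.

Compare it with the assignment in which each gridpoint keeps its old partner. The $m$ moved points start and end in the closed unit ball. Their old partners are bounded, as are the values of $\varphi_n^*$ there. Hence $\sum_i\Delta(Y_i',Z_i)\le Cm$.

For $i\in I:=I^+\cup I^-$ we have $|Y_i'|\le2/m$, so $\Delta(Y_i',Z_i)\ge|Z_i|/2-C$. Consequently
$$\sum_{i\in I}|Z_i|\le Cm.$$
Let $\lambda_n^\pm$ be the restrictions of $\nu_{n,\rho}$ to the observations indexed by $I^\pm$. They are tight and have equal masses of order one. Along a subsequence they converge weakly to nonzero measures $\lambda^\pm$. The sum $\lambda:=\lambda^++\lambda^-$ is at most Lebesgue measure.

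*They fill a convex set.* Let $\Gamma$ be the interior of the convex hull of the support of $\lambda$, and let $\Gamma'\subset\Gamma$ be compact. Some finite subset of the support has a convex hull containing a neighborhood of $\Gamma'$. Each of its points is a limit of observations indexed by $I$.

So there is $\eta>0$ such that the following holds for large $n$. For every $Z_j\in\Gamma'$, some $i\in I$ has $|Z_i|\le C$ and $\langle Z_i-Z_j,Y_j'\rangle\ge\eta|Y_j'|$. By (2.1),
$$\eta|Y_j'|\le\langle Z_i-Z_j,Y_i'\rangle\le C/m.$$
The only points of $\mathfrak G'$ in the open unit ball are the center and the moved points. Thus all observations in $\Gamma'$, with at most one exception, are indexed by $I$. It follows that $\lambda$ is Lebesgue measure on $\Gamma$.

*The two halves meet along a hyperplane.* For $i\in I^+$ and $j\in I^-$, we have $\frac m2(Y_i'-Y_j')=u+O(1/m)$. By (2.1), $\langle u,z^+-z^-\rangle\ge0$ for all $z^\pm$ in the supports of $\lambda^\pm$. So $\lambda^\pm$ are Lebesgue measure on the two sides of a hyperplane that has normal $u$ and passes through $\Gamma$.

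*The reading.* The rescaled potentials for $\mathfrak G$ converge locally uniformly to $\frac12\langle Hx,x\rangle$, and $Z_i$ is a subgradient at $Y_i$. Hence $Y_i-H^{-1}Z_i\to0$, uniformly over $Z_i$ in any bounded set.

Let $X^\pm$ be independent, with laws proportional to $\lambda^\pm$. For any unit vectors converging to $e$, the normalized Mann–Whitney count converges to
$$\Pr\big(\langle H^{-1}e,X^+-X^-\rangle>0\big).$$
The set $\Gamma$ contains a ball centered on the separating hyperplane. So this probability equals one exactly when $H^{-1}e$ is a positive multiple of $u$. Every limit point of the readings is therefore $Hu/|Hu|$. ∎

### B.4. Proof of Proposition 3.3

Let $W\in W^{1,p}(\mathbb A_k;\mathbb R^d)$ be such that $W(y)$ and $\langle W(y),y\rangle$ both average zero over $\mathbb A_3$. We first show that
$$\|W\|_{W^{1,p}}\le C\big\|(DW\,\bar H^{-1})^\circ\big\|_{L^p}.\tag{B.4}$$
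The set $\Omega:=Q(\mathbb A_k)$ is a bounded connected $C^1$ domain. Put $T:=W\circ Q^{-1}$, and write
$$DT=(DW\,H^{-1})\circ Q^{-1}=\xi\,\mathrm{Id}+R$$
with $R$ trace-free. Then $\|R\|_{L^p}$ is comparable to the norm on the right of (B.4).

Given $j$, choose $i\ne j$, which is possible because $d\ge2$. Equality of mixed derivatives gives, in the sense of distributions,
$$\partial_j\xi=\partial_iR_{ij}-\partial_jR_{ii}.$$
The inequality of Nečas (1966) states that $\|\xi-\bar\xi\|_{L^p}\le C\|\nabla\xi\|_{W^{-1,p}}$ on any bounded connected Lipschitz domain, for $1<p<\infty$, where $\bar\xi$ is the mean of $\xi$. Hence $\|DT-\bar\xi\,\mathrm{Id}\|_{L^p}\le C\|R\|_{L^p}$.

By Poincaré's inequality, $W$ is within $C\|R\|_{L^p}$ in $W^{1,p}$ of $\lambda Q^*+b'$, for some scalar $\lambda$ and vector $b'$. Taking the two averages over $\mathbb A_3$ gives $|\lambda|+|b'|\le C\|R\|_{L^p}$. This proves (B.4).

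By hypothesis, $\hat H^{-1}\to\bar H^{-1}$ uniformly. Since $DQ^*\bar H^{-1}$ is a multiple of the identity, $J(Q^*)\to0$, and so $J(\hat Q_k)\to0$. Applying (B.4) to $W=\hat Q_k-Q^*$ gives
$$\|W\|_{W^{1,p}}\le C\big(J(\hat Q_k)+J(Q^*)\big)+o(1)\,\|W\|_{W^{1,p}}.$$
Thus $W\to0$ in $W^{1,p}$. Since $p>d$, the convergence is uniform. ∎
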